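# Robust subspace clustering up to the noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subspace clustering, noisy points sampled near several unknown subspaces must be grouped by their subspace of origin. Soltanolkotabi, Elhamifar and Candès proved that sparse regression selects correct neighbors when the affinity between subspaces is $O(1/\log N)$ and the noise is below a small constant. This paper improves their result in the same model. We remove the logarithm whenever the clusters have size polynomial in $N$, and we recover the whole partition. For a moderate number of subspaces, a semidefinite program remains exact as the affinity tends to one. For a fixed number of subspaces of equal dimension, we determine up to a constant the largest noise level that any algorithm can tolerate, and we attain it in polynomial time.

## 1. Introduction

### 1.1. Motivation

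A heterogeneous data set often consists of groups, each well described by a few principal components. When the labels are missing, the groups and their components must be learned together. A theory of this problem should say how close the subspaces may be, how many samples are needed, and how much noise can be tolerated.

The reference result for noisy data is due to Soltanolkotabi, Elhamifar and Candès [18, Theorems 3.1 and 3.2]. They regress each of $N$ points in $\mathbb R^n$ on the others with a LASSO. Suppose the point comes from a subspace of dimension $d$ carrying $\rho d$ samples. They show that the regression selects only points from that subspace, and at least $cd/\log\rho$ of them, provided

$$
\text{affinity}\le \frac{c}{\log N},\qquad \text{noise level}\le c,\qquad \rho\ge C,\qquad d\le \frac{cn}{\log^2N}. \tag{1.1}
$$

They leave open the correctness of the final partition. They also ask for the largest noise level that any algorithm, tractable or not, can withstand.

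This paper weakens (1.1), proves exact clustering, and answers the last question. For a fixed number of $d$-dimensional subspaces with about $m$ samples each, the critical noise level $\sigma_c$ is given up to a constant by

$$
\sigma_c^4=\frac nd\,\min\left\{\sqrt{\frac m{\log m}}+\frac md,\ \ \frac n{\log m}\right\}. \tag{1.2}
$$

Precise statements are in Section 3.1.

### 1.2. Problem formulation and model

We use the semirandom model of [17, 18]. There are $L\ge2$ fixed subspaces $S_\ell\subset\mathbb R^n$, with dimensions $d_\ell$, orthonormal bases $U_\ell$ and projections $P_\ell=U_\ell U_\ell^T$. The indices $1,\dots,N$ are partitioned into clusters $\mathcal C_\ell$ of sizes $N_\ell$. For $i\in\mathcal C_\ell$ we observe

$$
y_i=x_i+z_i,\qquad x_i=U_\ell a_i,\qquad z_i\sim\mathcal N(0,\sigma^2I/n),
$$

where $a_i$ is uniform on the unit sphere of $\mathbb R^{d_\ell}$. All the $a_i$ and $z_i$ are independent. In matrix form, $Y=X+Z$. We place no a priori bound on $\sigma$.

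The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C$ denote positive constants, and $a\lesssim b$ means $a\le Cb$.

### 1.3. What makes clustering possible?

**Definition 1.1.** The affinity between $S_k$ and $S_\ell$, and their smallest principal angle $\theta_{k\ell}$, are given by

$$
\operatorname{aff}(S_k,S_\ell)=\frac{\|U_k^TU_\ell\|_F}{\sqrt{d_k\wedge d_\ell}},\qquad \cos\theta_{k\ell}=\|U_k^TU_\ell\|.
$$

The following informal picture guides our methods. Suppose each subspace has dimension $d$ and carries $m$ points. The mean of $\langle y_i,y_j\rangle^2$ is larger within a cluster than across clusters by $(1-\operatorname{aff}^2)/d$. Its fluctuations are of order $1/d+\sigma^4/n$, so a single pair says little.

There are two ways to pool pairs. Taking the largest values within a cluster gains a factor $\log m$, which can offset the factor $\log N$ lost to competitors from other clusters. Averaging over a cluster gains the much larger factor $\sqrt m$, but requires a search over partitions.

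## 2. Exact subspace clustering: Methods and concepts

### 2.1. Performance metrics

As in [18], a link between two points is a *true discovery* if they belong to the same cluster, and a *false discovery* otherwise. A procedure achieves *exact clustering* if it returns the partition $\{\mathcal C_1,\dots,\mathcal C_L\}$.

### 2.2. A data-driven threshold

Fix an integer $q\ge1$ and set

$$
\lambda_i=\tfrac1{15}\times\big(\text{the $q$th largest of }|\langle y_i,y_j\rangle|,\ j\ne i\big). \tag{2.1}
$$

This can serve as the penalty in the LASSO

$$
\min_{\beta\in\mathbb R^N}\ \tfrac12\|y_i-Y\beta\|^2+\lambda_i\|\beta\|_1\quad\text{subject to }\beta_i=0. \tag{2.2}
$$

It can also be used directly, in a variant of the thresholding method of Heckel and Bölcskei [6].

> **Algorithm 1 (Relative thresholding).** Join $i\neq j$ if $|\langle y_i,y_j\rangle|\ge\lambda_i\vee\lambda_j$. Return the connected components.

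The factor $1/15$ makes the graph much denser than a nearest neighbor graph. Any two points of a cluster then share a neighbor, which settles connectivity.

### 2.3. Averaging by convex programming

To search over partitions, we apply the Peng–Wei relaxation of $K$-means [14] to squared inner products. The number $L$ is an input.

> **Algorithm 2 (Quadratic semidefinite program).** Put $K_{ij}=\langle y_i,y_j\rangle^2$ for $i\ne j$, and $K_{ii}=0$. Maximize $\langle K,W\rangle$ subject to
> $$W\succeq0,\qquad W_{ij}\ge0,\qquad W\mathbf 1=\mathbf 1,\qquad \operatorname{tr}W=L.$$
> Return the connected components of the support of $W$.

The ideal solution $W^\star$ has entries $1/N_\ell$ on $\mathcal C_\ell\times\mathcal C_\ell$ and zeros elsewhere.

### 2.4. Denoising densely sampled data

With many samples, it pays to reduce the dimension first. The next procedure takes $L$, a common dimension $d$ and a nominal cluster size $m$ as inputs.

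> **Algorithm 3.** If $m\log m\le d^2$, run Algorithm 2. Otherwise, assign the points independently and uniformly to three folds. For each fold, with data matrix $Y_0\in\mathbb R^{n\times M}$:
>
> 1. If $n\le M$, let $H$ be the projection onto the top $Ld\wedge n$ eigenvectors of $Y_0Y_0^T$.
> 2. If $n>M$, let $H=\sqrt{d/m}\,\Pi Y_0^T$, where $\Pi$ is the projection onto the top $Ld\wedge M$ eigenvectors of $Y_0^TY_0$.
> 3. Run Algorithm 2 on the vectors $Hy_i$ with $i$ outside the fold.
>
> Join two points if some run groups them together, and return the connected components.

## 3. Theoretical results

All proofs are in the Appendix. For a subspace $S_\ell$, define

$$
h_\ell=\log(N_\ell/q)\wedge d_\ell,\qquad 
\alpha_\ell=\max_{k\ne\ell}\Big\{\operatorname{aff}^2(S_k,S_\ell)+\cos^2\theta_{k\ell}\,\frac{\log N}{d_k}\Big\}.
$$

The first two theorems assume $n\ge\log N$ and use two conditions.

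- *Affinity condition.* For a sufficiently small numerical constant $\kappa_0$,
$$
\alpha_\ell+(\sigma^2+\sigma^4)\frac{d_\ell}{n}\le\kappa_0\frac{h_\ell}{\log N}. \tag{3.1}
$$
- *Sampling condition.* $N_\ell\ge 4096\,q$.

### 3.1. Main results

**Theorem 3.1 (No false and many true discoveries).** *Let $S_\ell$ obey both conditions, and suppose that $\sigma\le1$ and $d_\ell/n\le\kappa_0h_\ell/\log N$. Fix $i\in\mathcal C_\ell$. With probability at least $1-Ce^{-cq}-CN^{-3}$, every solution of (2.2) is supported in $\mathcal C_\ell$ and, if $q\le d_\ell$, has at least $c\min\{q,d_\ell/h_\ell\}$ nonzero entries.*

**Theorem 3.2 (Exact clustering for any number of subspaces).** *If $S_\ell$ obeys both conditions, then $\mathcal C_\ell$ is one of the components returned by Algorithm 1 with probability at least $1-N_\ell^2e^{-q}-CN^{-3}$. In particular, if all subspaces obey them with $q=\lceil4\log N\rceil$, the clustering is exact with probability at least $1-CN^{-2}$.*

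To compare with [18], first take $q=d_\ell$. Since $\cos^2\theta_{k\ell}\le d_k\operatorname{aff}^2(S_k,S_\ell)$, we have $\alpha_\ell\le(1+\log N)\max_{k\ne\ell}\operatorname{aff}^2(S_k,S_\ell)$. Up to the values of the constants, (1.1) therefore implies the hypotheses of Theorem 3.1, and we obtain the same count $cd_\ell/\log\rho$.

Now take $q=\lceil4\log N\rceil$, which requires no knowledge of $L$, $\sigma$ or the dimensions. Suppose all dimensions are at least $\log^2N$, and $N_\ell\ge N^b$ for a fixed $b>0$. For large $N$, condition (3.1) holds as soon as

$$
\max_{k\ne\ell}\operatorname{aff}^2(S_k,S_\ell)+(\sigma^2+\sigma^4)\,d_\ell/n\le\kappa_0b/4 .
$$

No logarithm remains. The affinity may be constant, $d_\ell$ may be proportional to $n$, and there may be $N^{1-b}$ subspaces. A cluster may even have fewer points than dimensions.

With fewer subspaces, the affinity may approach one. Let $d=\min_\ell d_\ell$, $m=\min_\ell N_\ell$ and

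$$
\Delta=d\,\min_{k\ne\ell}\Big\{\frac1{d_k}+\frac1{d_\ell}-\frac{2\operatorname{aff}^2(S_k,S_\ell)}{d_k\vee d_\ell}\Big\}.
$$

For equal dimensions, $\Delta=2(1-\max\operatorname{aff}^2)$.

**Theorem 3.3 (Affinity close to one).** *There is a numerical constant $C$ such that, if*

$$
\Delta\ge C\left[\Big(1+\frac{d\sigma^4}{n}\Big)\frac{\sqrt{N\log N}}{m}+\Big(\frac1d+\frac{d\sigma^4}{n^2}\Big)\Big(\log N+\frac Nm\Big)\right], \tag{3.2}
$$

*then $W^\star$ is the unique maximizer in Algorithm 2 with probability at least $1-CN^{-2}$.*

For equal dimensions, balanced clusters and bounded noise, (3.2) asks only that $1-\operatorname{aff}^2$ exceed a constant multiple of $\sqrt{L\log N/m}+(L+\log N)/d$. The theorem also covers nested subspaces of different dimensions, whose affinity equals one.

**Theorem 3.4 (The maximum noise level).** *Fix $L\ge2$ and $\kappa<1$, and let constants depend on these two numbers only. Consider $L$ subspaces of dimension $d$ with $2\le m\le N_\ell\le2m$ and $C\log m\le d\le m\wedge(n/2)$. Let $\sigma_c$ be given by (1.2).*

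*(a) If all affinities are at most $\kappa$ and $\sigma\le c\,\sigma_c$, then Algorithm 3 clusters exactly with probability at least $1-Cm^{-2}$.*

*(b) Take any subspaces $S_1,\dots,S_L$ of dimension $d$ and any procedure. There are an orthogonal matrix $O$ and a partition with $m\le N_\ell\le2m$ such that, on data from $OS_1,\dots,OS_L$, the procedure clusters exactly with probability at most*
$$C\big[(\sigma_c/\sigma)^4+m^{-1/8}\big].$$

Part (b) applies even to mutually orthogonal subspaces, and even if the procedure knows the configuration up to rotation. The threshold has three regimes.

| Sample size | Order of $\sigma_c^4$ | Limiting factor |
|---|---|---|
| $m\log m\le d^2$ | $(n/d)\sqrt{m/\log m}$ | averaging squared inner products |
| $d^2\le m\log m\le nd$ | $nm/d^2$ | finding the span of the subspaces |
| $nd\le m\log m$ | $n^2/(d\log m)$ | classifying with known subspaces |

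For example, if $n=10d$ and $m=5d$, then $\sigma_c$ has order $(d/\log d)^{1/8}$. The noise may thus be far larger than the signal, even though each subspace fills a constant fraction of the ambient dimension.

## 4. Comparisons with other works

We organize the comparison around affinity, noise and technique.

*Affinity.* For noiseless data, [17] requires $\operatorname{aff}\lesssim\sqrt{\log\rho}/\log N$. The high-dimensional guarantee for thresholding in [6] requires $\operatorname{aff}\lesssim1/\log N$. Park, Caramanis and Sanghavi [13] already gain a factor $\sqrt{\log m}$ from extreme correlations, but their noiseless bound still tends to zero as $N$ grows.

Wang, Liu, So and Balzano [23] obtain exact clustering at constant affinity. They assume noiseless data, comparable clusters, affinity at most $1/2$, and a further affinity bound that shrinks with $L$. Li and Gu [9] allow $g=1-\operatorname{aff}^2\gtrsim(\log N/d)^{1/4}$ for two subspaces with bounded noise. They bound the misclassified fraction by $O((1+1/\rho)\log N/(g^2d))$. Whenever that expression is below a small constant, Theorem 3.3 gives no errors at all.

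*Noise.* Wang and Xu [25] analyze false discoveries for the noisy LASSO, and [24] obtains exact clustering by postprocessing under additional assumptions. Heckel and Bölcskei [6] exclude false discoveries when $\sigma^2+\sigma^4\lesssim n/(d\log N)$. In the setting of Theorem 3.4, $\sigma_c^4$ exceeds this bound by a factor of order at least $n\wedge\sqrt{m\log m}$. Recently, Liu, Wang and Balzano [10] proved partial recovery for global minimizers of the $K$-subspaces objective when, in our normalization, $\sigma\lesssim g/L$. We know of no earlier matching upper and lower bounds on the noise in this model.

*Technique.* The ability of kernels to separate covariances is studied asymptotically in [4, 8]. Our deterministic analysis of the semidefinite program follows work on mixtures with separated means [3, 5], where deleting the diagonal is also standard [1, 12]. The symmetry argument for the LASSO comes from [17, 18]. The lower bound combines a second moment calculation, in the spirit of [2], with the conditioning device of [11, 15].

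## 5. Discussion and open problems

We have shown that exact clustering is tractable well beyond (1.1), and that for fixed $L$ tractability costs only a constant factor in the noise level. Our results leave several questions open.

- Theorem 3.4 does not identify the sharp constant. Nor does it give the optimal dependence on $L$ or on $1-\kappa$.
- When clusters are much smaller than $\sqrt N$, Theorem 3.3 does not apply. Is $\operatorname{aff}^2\asymp\log m/\log N$ then a computational barrier?
- Theorem 3.1 uses the penalty (2.1), not the two-step rule of [18]. We have not proved connectivity of the LASSO graph under either rule.

## Appendix: Proofs

### A.1. Standard tools

We write "w.o.p." for events that fail with probability $O(N^{-10})$. Each proof intersects $O(N^2)$ such events.

**(F1)** If $a$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{\langle a,v\rangle}\le e^{\|v\|^2/(2d)}$. Hence $\mathbb P(|\langle a,v\rangle|>t\|v\|)\le2e^{-dt^2/2}$.

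**(F2)** [22, Theorem 4.6.1] Let $\Xi\in\mathbb R^{p\times k}$ have independent columns, either standard Gaussian or uniform on the sphere of radius $\sqrt p$. With probability at least $1-2e^{-t}$,
$$\|\Xi\Xi^T-kI\|\lesssim\sqrt{k(p+t)}+p+t,\qquad\text{and so}\qquad\|\Xi\|^2\lesssim k+p+t.$$

**(F3)** Let $\xi=(\sqrt d\,a,g)$, with $a$ as in (F1) and $g$ an independent standard Gaussian vector. For symmetric $B$, the variable $V=\xi^TB\xi-\operatorname{tr}B$ obeys $\mathbb Ee^{\tau V}\le e^{C\tau^2\|B\|_F^2}$ whenever $|\tau|\le c/\|B\|$.

This is classical for a Gaussian vector $G=(g_0,g)$. To transfer it, write $a=g_0/\|g_0\|$, and form $B'$ by dividing the off-diagonal blocks of $B$ by $\mathbb E\|g_0\|/\sqrt d\in[1/2,1]$. This preserves the trace and at most doubles both norms. Since $\mathbb E[G^TB'G\mid a,g]=\xi^TB\xi$, Jensen's inequality gives the claim.

In particular, each fixed $L^p$ norm of $V$ is $O(\|B\|_F)$. For independent forms $V_j$ with matrices $B_j$, with probability at least $1-2e^{-t}$,
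$$\Big|\sum_jV_j\Big|\lesssim\Big(t\sum_j\|B_j\|_F^2\Big)^{1/2}+t\max_j\|B_j\|.$$
For a single $B\succeq0$ this gives $\xi^TB\xi\lesssim\operatorname{tr}B+t\|B\|$.

### A.2. Proofs of Theorems 3.1 and 3.2

Write $d=d_\ell$, $h=h_\ell\in[1,d]$ and $u=\sqrt{h/d}$.

**Lemma A.1.** *Assume the affinity and sampling conditions.*

1. *With probability $1-O(N^{-8})$, for all $i\in\mathcal C_\ell$ and $j\ne i$ we have $|\langle y_i,y_j\rangle-\langle x_i,x_j\rangle|\le u/1000$, and also $|\langle x_i,x_j\rangle|\le u/1000$ if $j\notin\mathcal C_\ell$.*
2. *Fix $i,j\in\mathcal C_\ell$, possibly equal. With probability at least $1-e^{-q}$, at least $q$ indices $k\in\mathcal C_\ell\setminus\{i,j\}$ obey $|\langle x_i,x_k\rangle|\wedge|\langle x_j,x_k\rangle|\ge u/6$.*
3. *Fix $i\in\mathcal C_\ell$. With probability at least $1-e^{-q}$, fewer than $q$ indices $k\in\mathcal C_\ell\setminus\{i\}$ obey $|\langle x_i,x_k\rangle|>2u$.*

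*Proof.* (1) Let $j\in\mathcal C_k$ with $k\ne\ell$. By (F3), w.o.p. $d\|U_k^Tx_i\|^2\lesssim\|U_k^TU_\ell\|_F^2+\cos^2\theta_{k\ell}\log N\le d_k\alpha_\ell$. Applying (F1) conditionally on $x_i$ gives, w.o.p.,

$$
\langle x_i,x_j\rangle^2\lesssim\alpha_\ell\log N/d\le\kappa_0u^2. \tag{A.1}
$$

Since $n\ge\log N$, w.o.p. $\|z_i\|\lesssim\sigma$. Conditional Gaussian tails then bound the squares of $\langle x_i,z_j\rangle$, $\langle z_i,x_j\rangle$ and $\langle z_i,z_j\rangle$ by $C(\sigma^2+\sigma^4)\log N/n\le C\kappa_0u^2$. Take $\kappa_0$ small.

(2) Condition on $x_i,x_j$, and write $x_k=g/\|g\|$ with $g$ standard Gaussian in $S_\ell$. A standard normal variable exceeds $t\ge0$ in absolute value with probability at least $e^{-t^2}/\sqrt2$, because $(t+s)^2/2\le t^2+s^2$. By Šidák's inequality [16], two symmetric Gaussian slabs are nonnegatively correlated, and hence so are their complements. Take $t=\sqrt h/2$ and use $\mathbb P(\|g\|>3\sqrt d)\le e^{-2d}$. Each $k$ then qualifies with probability at least
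$$\tfrac12e^{-h/2}-e^{-2d}\ge\tfrac14e^{-h/2}\ge\tfrac14\sqrt{q/N_\ell}.$$
The count is binomial with mean at least $\sqrt{qN_\ell}/8\ge8q$, and Chernoff's bound applies.

(3) If $h=d$, then $u=1$ and no index qualifies. Otherwise, by (F1), the indices qualify independently given $x_i$, each with probability at most $2(q/N_\ell)^2$. A union bound over sets of size $q$ gives $(2eq/N_\ell)^q\le e^{-q}$. ∎

**Proof of Theorem 3.1.** Work on events (1) and (2) of the lemma, with $j=i$. Then $\lambda_i\ge u/105$, and the $q$ largest correlations with $y_i$ all come from $\mathcal C_\ell$.

*No false discoveries.* Compute both (2.1) and (2.2) from cluster $\ell$ alone, and let $r$ be the residual, which is unique. On our event the penalty is unchanged. Comparison with $\beta=0$ gives $\|r\|\le\|y_i\|$, and w.o.p. $\|y_i\|\lesssim1$.

The vector $r$ is independent of the other clusters, and its law is invariant under orthogonal maps that preserve $S_\ell$. It can therefore be represented as $\|P_\ell r\|x+\|r-P_\ell r\|x'$, where $x$ and $x'$ are uniform unit vectors in $S_\ell$ and $S_\ell^\perp$, independent of the other clusters. Our assumption on $d/n$ implies $n\ge2d$. By (A.1), (F1) and Gaussian tails, w.o.p. for $j\notin\mathcal C_\ell$,
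$$\langle r,y_j\rangle^2\lesssim(\alpha_\ell/d+1/n)\log N\le2\kappa_0u^2.$$
Thus $|\langle r,y_j\rangle|<\lambda_i$ if $\kappa_0$ is small. The restricted solution, padded with zeros, then satisfies the optimality conditions of (2.2). All solutions have the same residual, so the strict inequality forces all of them to vanish outside $\mathcal C_\ell$.

*Many true discoveries.* Let $q\le d$, put $p=q\wedge\lfloor d/h\rfloor$, and let $k=\lfloor\epsilon p\rfloor$ for a small constant $\epsilon$. It suffices to show that a solution $\hat\beta$ has more than $k$ nonzero entries. Some correlation with $y_i$ exceeds $\lambda_i$, so $\hat\beta\ne0$, and we may assume $k\ge1$. Then $p>1$, so $h=\log(N_\ell/q)$. Moreover $q/2\le ph\le d$, which gives $\log(eN_\ell/p)\le3h$.

Suppose the support has size at most $k$, and put $f=Y\hat\beta$. Optimality gives $\langle y_i-f,f\rangle=\lambda_i\|\hat\beta\|_1\ge0$. Hence $\|f\|\le\|\Pi_Ty_i\|$ for some $T\subset\mathcal C_\ell\setminus\{i\}$ of size $k$, where $\Pi_T$ projects onto the span of $\{y_j:j\in T\}$. For fixed $T$, the vector $y_i$ is independent of $\Pi_T$ and has covariance at most $(2/d)I$. By (F3) and a union bound over $T$, with probability at least $1-2e^{-\epsilon ph}$,

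$$
d\|f\|^2\lesssim k\log(eN_\ell/k)+\epsilon ph\lesssim\epsilon\log(e/\epsilon)\,ph. \tag{A.2}
$$

There are at most $e^{3d}$ subsets of $\mathcal C_\ell$ of size $p$. By (F2), with probability at least $1-4e^{-d}$, all the corresponding submatrices of $Y$ have norm $O(1)$. Choose $p$ of the $q$ points most correlated with $y_i$. Since $|\langle y_i-f,y_j\rangle|\le\lambda_i$, each obeys $|\langle f,y_j\rangle|\ge14\lambda_i\gtrsim u$. Therefore $d\|f\|^2\gtrsim dpu^2=ph$. This contradicts (A.2) when $\epsilon$ is small. ∎

**Proof of Theorem 3.2.** Intersect all events in Lemma A.1. There are at most $N_\ell^2$ of types (2) and (3). Then $u/105\le\lambda_i\le u/7$ for every $i\in\mathcal C_\ell$. Correlations between $\mathcal C_\ell$ and its complement are at most $u/500$, so no edge leaves $\mathcal C_\ell$. For any $i,j\in\mathcal C_\ell$, some $k\in\mathcal C_\ell$ has correlation at least $u/6-u/1000>u/7$ with both, and is thus a common neighbor. ∎

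### A.3. Proof of Theorem 3.3

We prove a more general statement, which also covers the transformed data in Algorithm 3.

**Proposition A.2.** *Let $y_i=F_\ell\xi_i$ for $i\in\mathcal C_\ell$, where the matrices $F_\ell$ are fixed and the $\xi_i$ are independent vectors as in (F3). Put $\Sigma_\ell=F_\ell F_\ell^T$, $m=\min_\ell N_\ell$ and*
$$s=\max_\ell\|\Sigma_\ell\|,\qquad v=\max_\ell\|\Sigma_\ell\|_F^2,\qquad D=\min_{k\ne\ell}\|\Sigma_k-\Sigma_\ell\|_F>0.$$
*Suppose that, for a sufficiently large numerical constant $C_1$,*

$$
D^2\ge C_1\big[v\sqrt{N\log N}/m+s^2(\log N+N/m)\big]. \tag{A.3}
$$

*Then $W^\star$ is the unique maximizer in Algorithm 2 with probability $1-O(N^{-2})$.*

Theorem 3.3 is the case $\Sigma_\ell=P_\ell/d_\ell+\sigma^2I/n$. There $D^2=\Delta/d$, $s=1/d+\sigma^2/n$ and $v\le2(1/d+\sigma^4/n)$. The proof of the proposition needs two lemmas.

**Lemma A.3.** *For feasible $W$, let $\omega$ be the sum of $W_{ij}$ over ordered pairs in different clusters. Then $\omega=0$ only if $W=W^\star$. For any symmetric $E$,*
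$$|\langle E,W^\star-W\rangle|\le\Big(6R+\frac{\|E\|}m\Big)\omega,\qquad R=\max_{i,\ell}\Big|\frac1{N_\ell}\sum_{j\in\mathcal C_\ell}E_{ij}\Big|.$$

*Proof.* Let $Q=I-W^\star$, a projection. Then $QWQ\succeq0$ and
$$\operatorname{tr}(QWQ)=L-\langle W^\star,W\rangle=\sum_\ell\frac1{N_\ell}\sum_{i\in\mathcal C_\ell,\,j\notin\mathcal C_\ell}W_{ij}\le\frac\omega m.$$
If $\omega=0$, then $WW^\star=W^\star$, so $W=W^\star+QWQ=W^\star$. In general, the display gives $|\langle QEQ,W^\star-W\rangle|\le\|E\|\omega/m$.

The remainder $T=E-QEQ=W^\star E+EW^\star-W^\star EW^\star$ has entries bounded by $3R$. The matrix $T'_{ij}=T_{ij}-(T_{ii}+T_{jj})/2$ vanishes on the diagonal blocks and has entries bounded by $6R$. Since $W$ and $W^\star$ have the same row and column sums, $\langle T,W^\star-W\rangle=-\langle T',W\rangle$. This is at most $6R\omega$ in absolute value. ∎

The second lemma is a dimension-free matrix Chernoff bound, obtained by the methods of [7, 20].

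**Lemma A.4.** *Let $u_1,\dots,u_N$ be adapted random vectors, and let $B>0$ be fixed. Then w.o.p. either $\max_j\|u_j\|^2>B$, or*
$$\Big\|\sum_ju_ju_j^T\Big\|\le2\Big\|\sum_j\mathbb E_{j-1}u_ju_j^T\Big\|+12B\log N.$$

*Proof.* Put $A_j=B^{-1}u_ju_j^T\mathbf 1\{\|u_j\|^2\le B\}$ and $S=\sum_j(A_j-2\mathbb E_{j-1}A_j)$. Since $e^{A_j}\preceq I+2A_j$, we have $\log\mathbb E_{j-1}e^{A_j}\preceq2\mathbb E_{j-1}A_j$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{G+A}\le\operatorname{tr}e^{G+\log\mathbb Ee^A}$ for fixed symmetric $G$ and random symmetric $A$. Applying it successively yields $\mathbb E\operatorname{tr}e^S\le\operatorname{tr}I$. Hence $\mathbb E\operatorname{tr}(e^S-I-S)\le-\mathbb E\operatorname{tr}S\le N$. As $e^x-1-x\ge0$, Markov's inequality gives $\mathbb P(\lambda_{\max}(S)\ge t)\le N/(e^t-1-t)$. Take $t=12\log N$. ∎

**Proof of Proposition A.2.** Since $D^2\le2v$, condition (A.3) implies $m\ge\sqrt{N\log N}\ge\log N$. Let $\Sigma_{(i)}$ be the covariance of $y_i$, and put
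$$\psi_i=y_iy_i^T-\Sigma_{(i)},\qquad w=v+s^2\log N.$$
For symmetric $A$ and $j\in\mathcal C_\ell$, the variable $\langle A,\psi_j\rangle$ is a centered form as in (F3), with matrix $A^{[\ell]}=F_\ell^TAF_\ell$. The Frobenius and operator norms of $A^{[\ell]}$ are at most $s$ times those of $A$.

Decompose $K=\bar K+E$, where
$$\bar K_{ij}=\langle\Sigma_{(i)},\Sigma_{(j)}\rangle+\langle\psi_i,\Sigma_{(j)}\rangle+\langle\Sigma_{(i)},\psi_j\rangle.$$
Thus $E_{ij}=\langle\psi_i,\psi_j\rangle$ for $i\ne j$, and $E_{ii}=-\bar K_{ii}$.

*Step 1: the main term.* A feasible $W$ is symmetric with unit row sums, so
$$\langle\bar K,W^\star-W\rangle=\sum_{i,j}W_{ij}\Big[\tfrac12\|\Sigma_{(i)}-\Sigma_{(j)}\|_F^2+2\langle\psi_i,\Sigma_{(i)}-\Sigma_{(j)}\rangle\Big].$$
Let $A=\Sigma_{(i)}-\Sigma_{(j)}\neq0$. By (F3) and (A.3), w.o.p.
$$|\langle\psi_i,A\rangle|\le C\big(s\|A\|_F\sqrt{\log N}+s^2\log N\big)\le\|A\|_F^2/8.$$
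Hence $\langle\bar K,W^\star-W\rangle\ge D^2\omega/4$ for all feasible $W$.

*Step 2: the rows of $E$.* By (F3), w.o.p. $|\langle\psi_i,\Sigma_\ell\rangle|\lesssim w$. Hence $|E_{ii}|\lesssim w$. Bounding the Frobenius norm of a positive semidefinite matrix by its trace, we also get

$$
\|\psi_i^{[\ell]}\|_F\le y_i^T\Sigma_\ell y_i+\langle\Sigma_{(i)},\Sigma_\ell\rangle\lesssim w. \tag{A.4}
$$

Condition on a value of $y_i$ obeying (A.4) for all $\ell$. The $E_{ij}$ with $j\ne i$ are then independent centered forms whose matrices have Frobenius norm $O(w)$. By (F3), w.o.p. each cluster average of row $i$ is $O(w\sqrt{\log N/m})$. Thus $R\lesssim w\sqrt{\log N/m}$.

By Rosenthal's inequality, the conditional central moment of order 20 of $\sum_{j\ne i}E_{ij}^2$ is $O(w^{40}N^{10})$. Its conditional mean is $O(Nw^2)$. Markov's inequality gives, w.o.p.,

$$
\sum_{j\ne i}E_{ij}^2\lesssim Nw^2. \tag{A.5}
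$$

*Step 3: the norm of $E$.* Let $G_\ell$ be the Gram matrix of $\psi_1^{[\ell]},\dots,\psi_N^{[\ell]}$, viewed as vectors in the space of symmetric matrices. If $\|A\|_F=1$, then $\mathbb E\langle A,\psi_i^{[\ell]}\rangle^2=\mathbb E\langle F_\ell AF_\ell^T,\psi_i\rangle^2\lesssim s^4$. Lemma A.4 and (A.4) give
$$\|G_\ell\|\lesssim Ns^4+w^2\log N.$$
Let $u_j=(E_{ij}\mathbf 1\{i<j\})_i$ be the columns of the strict upper triangle of $E$. For a unit vector $\beta$ and $j\in\mathcal C_\ell$,
$$\mathbb E\big[\langle\beta,u_j\rangle^2\mid y_1,\dots,y_{j-1}\big]\lesssim\Big\|\sum_{i<j}\beta_i\psi_i^{[\ell]}\Big\|_F^2\le\|G_\ell\|.$$
A second use of Lemma A.4, now with (A.5), yields $\|\sum_ju_ju_j^T\|\lesssim N^2s^4+Nw^2\log N$. Adding the lower triangle and the diagonal, we obtain $\|E\|\lesssim Ns^2+w\sqrt{N\log N}$.

*Step 4: conclusion.* Since $\sqrt{\log N/m}\le\sqrt{N\log N}/m\le1$, the quantity $6R+\|E\|/m$ is at most a constant times the bracket in (A.3). For large $C_1$ it is at most $D^2/8$. Step 1 and Lemma A.3 give $\langle K,W^\star-W\rangle\ge D^2\omega/8$, which is positive unless $W=W^\star$. ∎

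### A.4. Proof of Theorem 3.4(a)

From here on, constants may depend on $L$ and $\kappa$. Note that $N\asymp m$. We may assume $\sigma^4\le\epsilon\sigma_c^4$ and $\log m\le\epsilon d$, where $\epsilon$ is as small as we wish. Then

$$
(1/d+d\sigma^4/n^2)\log m\le2\epsilon. \tag{A.6}
$$

If $m\log m\le d^2$, then $m/d\le\sqrt{m/\log m}$, so $d\sigma^4/n\le2\epsilon\sqrt{m/\log m}$. The right side of (3.2) is then $O(\sqrt\epsilon)$, and Theorem 3.3 applies.

Suppose now that $m\log m>d^2$. Put $\rho=m/d\ge1/\epsilon$, and note that $\sigma^4\le2\epsilon n\rho/d$. With probability $1-O(e^{-cm})$, each fold has at least $m/4$ points of each cluster. Fix a fold and write $Y_0=X_0+Z_0$. We use (F2) with $t=d$ throughout, at a total cost of $O(e^{-d})=O(m^{-2})$. Applied to each cluster, it gives

$$
X_0X_0^T\succeq(\rho/8)P_\ell\ \text{ for all }\ell,\qquad\|X_0\|^2\lesssim\rho. \tag{A.7}
$$

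Set $\eta=\sigma^2\sqrt{M/n}/\rho$, so that $\eta\lesssim\sqrt\epsilon$.

We use the following consequence of Weyl's inequality. Let $A\succeq0$ have rank at most $k$, and let $\Pi$ project onto the top $k$ eigenvectors of a symmetric matrix $\hat A$. Then for every real $b$,

$$
\|(I-\Pi)A(I-\Pi)\|\le2\|\hat A-A-bI\|. \tag{A.8}
$$

Indeed, the remaining eigenvalues of $\hat A-bI$ are at most $\|\hat A-A-bI\|$.

*Case $n\le M$.* Put $H_0=I$. By (F2), $\|Z_0Z_0^T-(M\sigma^2/n)I\|\lesssim\eta\rho$. The row space of $X_0$ has dimension at most $n$, and $\sigma^2\le\eta\rho$, so $\|Z_0X_0^T\|\lesssim\sigma\sqrt\rho\le\sqrt\eta\,\rho$. By (A.8), $\|(I-H)X_0\|^2\lesssim\sqrt\eta\,\rho$. Then (A.7) gives $\|(H-H_0)U_\ell\|\lesssim\eta^{1/4}$.

*Case $n>M$.* Put $H_0=X_0^T/\sqrt\rho$. By (F2), $\|Z_0^TZ_0-\sigma^2I\|\lesssim\eta\rho$ and $\|Z_0^TU_\ell\|^2\lesssim\sigma^2M/n\le\eta\rho$. Hence $\|Z_0^TX_0\|\lesssim\sqrt\eta\,\rho$, and (A.8) gives $\|(I-\Pi)X_0^T\|^2\lesssim\sqrt\eta\,\rho$. Again $\|(H-H_0)U_\ell\|\lesssim\eta^{1/4}$. Moreover,
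$$\frac{\sigma^2}n\|H\|^2\lesssim\frac{\sigma^2}n\cdot\frac{\rho+\sigma^2}\rho\lesssim\frac{\sigma^2}n+\frac1d.$$

Condition on the split and on this fold. The remaining vectors $Hy_i$ fit Proposition A.2, with $\Sigma_\ell=H(P_\ell/d+\sigma^2I/n)H^T$. In both cases $s\lesssim1/d+\sigma^2/n$. Since $H$ has rank at most $Ld$, we also have $v\le Lds^2$. The bracket in (A.3) is therefore at most a constant times
$$s^2\big(d\sqrt{\log m/m}+\log m\big)\le2s^2\log m\lesssim\epsilon/d,$$
by (A.6).

It remains to bound $D$ from below. In both cases $G=H_0^TH_0$ obeys $G\succeq P_k/8$ and $\|G\|\lesssim1$. With $B=P_k-P_\ell$,
$$\|H_0BH_0^T\|_F^2=\operatorname{tr}(GBGB)\ge\frac{\|P_kBP_k\|_F^2}{64}\ge\frac{(\operatorname{tr}P_kB)^2}{64d}\ge\frac{d(1-\kappa^2)^2}{64}.$$
Also $\|HP_\ell H^T-H_0P_\ell H_0^T\|_F\lesssim\eta^{1/4}\sqrt d$. Thus $D^2\gtrsim1/d$ for small $\epsilon$, and (A.3) holds.

All three runs are therefore exact with probability $1-O(m^{-2})$. Every pair of points appears in some run, so the final partition is exact. ∎

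### A.5. Proof of Theorem 3.4(b)

We draw $O$ at random and show that even labeled data say too little about a new point. We then pass from one new point to many.

**Lemma A.5.** *Let $V$ be a uniformly random $n\times d$ matrix with orthonormal columns, where $n\ge2d$. If $0\preceq Q\preceq(n/8)I$, then*
$$\log\mathbb Ee^{\operatorname{tr}(V^TQV)}\le\frac dn\Big(1+\frac{8\|Q\|}n\Big)\operatorname{tr}Q.$$

*Proof.* Let $v_1,\dots,v_d$ be the columns. Put $\chi=1+8\|Q\|/n\le2$, $p_k=n-k+1$ and $T_k=\operatorname{tr}Q-\sum_{j\le k}v_j^TQv_j$. Given the earlier columns, $v_k=g/\|g\|$, where $g$ is standard Gaussian in a space of dimension $p_k\ge\max\{2,n/2\}$. The compression of $Q$ to this space has eigenvalues $\mu_i\le\|Q\|$ summing to $T_{k-1}$. Averaging $g^TQg/p_k$ over $\|g\|$ gives $v_k^TQv_k$. By Jensen's inequality, for $0\le\tau\le1$,
$$\mathbb E_{k-1}e^{\tau v_k^TQv_k}\le\prod_i(1-2\tau\mu_i/p_k)^{-1/2}\le e^{\tau\chi T_{k-1}/p_k}.$$
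Equivalently, $\mathbb E_{k-1}e^{-\tau T_k}\le e^{-\tau(1-\chi/p_k)T_{k-1}}$. Iterating from $k=d$ and $\tau=1$ bounds the desired logarithm by $[1-\prod_k(1-\chi/p_k)]\operatorname{tr}Q$. Finally,
$$1-\prod_k\Big(1-\frac\chi{p_k}\Big)=\sum_k\frac\chi{p_k}\prod_{j<k}\Big(1-\frac\chi{p_j}\Big)\le\sum_k\frac\chi{p_k}\prod_{j<k}\Big(1-\frac1{p_j}\Big)=\frac{\chi d}n.\qquad∎$$

We may assume that $\sigma/\sigma_c$ exceeds a large constant, since the theorem is otherwise trivial. As $\sigma_c\ge1$, we then have $\varepsilon:=1/(1+\sigma^2/2)\le1/2$.

Let $O$ be Haar distributed. Define tuples $\zeta_j=(\zeta_j^1,\dots,\zeta_j^L)$, i.i.d. given $O$, by
$$\zeta_j^\ell=\sqrt{\varepsilon n}\,OU_\ell a_j^\ell+\sqrt{1-\varepsilon}\,g_j^\ell,$$
with independent uniform unit vectors $a_j^\ell$ and standard Gaussian vectors $g_j^\ell$. These carry half of the noise variance. Adding independent $\mathcal N(0,(1-\varepsilon)I)$ noise and dividing by $\sqrt{\varepsilon n}$ turns $\zeta_j^\ell$ into a sample from our model on $OS_\ell$.

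Let $\gamma$ denote the standard Gaussian law in any dimension. Let $\pi_j$ be the conditional law of $\zeta_{j+1}$ given $\zeta_1,\dots,\zeta_j$, and put $\delta_j=\mathbb E\,\mathrm{KL}(\pi_j\|\gamma)$. Exchangeability gives $\mathbb E[\pi_{j+k}\mid\zeta_1,\dots,\zeta_j]=\pi_j$, and hence

$$
\delta_{j+k}-\delta_j=\mathbb E\,\mathrm{KL}(\pi_{j+k}\|\pi_j)\ge0. \tag{A.9}
$$

**Lemma A.6.** $\delta_{2m}\lesssim(\sigma_c/\sigma)^4\log m+1/m$.

*Proof.* For a unit vector $x$, let $\Phi_x$ be the density of $\mathcal N(\sqrt{\varepsilon n}\,x,(1-\varepsilon)I)$ relative to $\gamma$. A Gaussian integral gives

$$
\int\Phi_x\Phi_{x'}\,d\gamma=e^{t\langle x,x'\rangle-b},\qquad t=\frac{\varepsilon n}{1-\varepsilon^2},\qquad b=\frac{\varepsilon^2n}{1-\varepsilon^2}+\frac n2\log(1-\varepsilon^2). \tag{A.10}
$$

Here $\varepsilon n\le t\le3n/\sigma^2$. Since $\log(1-x)\ge-x/(1-x)$, we also have $b\ge(1-\varepsilon^2)t^2/(2n)\ge0$.

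*First bound.* By convexity, $\delta_j$ is at most the expected divergence from $\gamma$ of the law of $\zeta_1$ given $O$. A divergence is at most the logarithm of the second moment of the density. By (A.10) and (F1), with $a,a'$ independent and uniform on the unit sphere of $\mathbb R^d$,
$$\delta_j\le L\log\mathbb Ee^{t\langle a,a'\rangle}\le\frac{Lt^2}{2d}\lesssim\frac{n^2}{d\sigma^4}.$$
In particular, every $\delta_j$ is finite. This proves the lemma if the minimum in (1.2) equals $n/\log m$.

*Second bound.* Otherwise, $\sigma_c^4\ge nm/d^2$ and $\sigma_c^8\ge n^2m/(d^2\log m)$. Hence $\vartheta:=t^2m/(d^2n)\le9(\sigma_c/\sigma)^4$ is small. Also $\varepsilon^2\le t^2/n^2\le\vartheta$, because $d^2\le mn$.

Let $M=3m$, and let $\Phi$ be the density of $\zeta=(\zeta_1,\dots,\zeta_M)$ relative to $\gamma$. Let $A=(A_1,\dots,A_L)$ collect the coefficient matrices $A_\ell=[a_1^\ell,\dots,a_M^\ell]$. By (A.9), the chain rule and Jensen's inequality,

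$$
m\delta_{2m}\le\sum_{j=0}^{M-1}\delta_j=\mathbb E\log\Phi(\zeta)\le\mathbb E\log\Psi(A),\qquad\Psi(A)=\mathbb E[\Phi(\zeta)\mid A]. \tag{A.11}
$$

By (A.10) and the invariance of Haar measure,
$$\Psi(A)=e^{-LMb}\ \mathbb E_{\tilde O,\tilde a}\exp\Big(t\sum_{\ell,j}\langle\tilde OU_\ell\tilde a_j^\ell,\,U_\ell a_j^\ell\rangle\Big),$$
where tildes denote independent copies. Each $\tilde OU_\ell\tilde a_j^\ell$ is uniform on the unit sphere of $\mathbb R^n$. Hölder's inequality and (F1) thus give, for every $A$,
$$\log\Psi(A)\le(LMt)^2/(2n)\lesssim m^3,$$
where we used $t^2/n=\vartheta d^2/m\le m$.

By (F2), with probability at least $1-2Le^{-m}$ we have $\|A_\ell\|^2\lesssim m/d$ for all $\ell$. On this event, put
$$Q_\ell=\frac{Lt^2}{2d}U_\ell A_\ell A_\ell^TU_\ell^T,\qquad\text{so that}\qquad\operatorname{tr}Q_\ell=\frac{LMt^2}{2d},\quad\|Q_\ell\|\lesssim n\vartheta.$$
Integrate out the $\tilde a_j^\ell$ using (F1). Then apply Hölder's inequality over $\ell$, and Lemma A.5 to $V_\ell=\tilde OU_\ell$:
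$$\log\Psi(A)\le-LMb+\frac1L\sum_\ell\log\mathbb Ee^{\operatorname{tr}(V_\ell^TQ_\ell V_\ell)}\le\frac{LMt^2}{2n}\big[-(1-\varepsilon^2)+1+C\vartheta\big].$$
The leading terms cancel, leaving $O(mt^2\vartheta/n)$. Inserting both bounds on $\log\Psi$ into (A.11), we get
$$\delta_{2m}\lesssim\frac{t^2\vartheta}n+m^2e^{-m}\lesssim\frac{n^2m}{d^2\sigma^8}+\frac1m\le\Big(\frac{\sigma_c}\sigma\Big)^8\log m+\frac1m.\qquad∎$$

**Proof of Theorem 3.4(b).** Put $\delta=\delta_{2m}$ and $r=\lfloor m^{1/3}\rfloor$.

*Step 1: near independence.* The sequence $\delta_j$ is nonnegative and nondecreasing. Some $J\in[m,2m-r]$ therefore obeys $\delta_{J+r}-\delta_J\le2r\delta/m$. Let $\mathcal F$ be the $\sigma$-field generated by $\zeta_1,\dots,\zeta_J$. By the chain rule and (A.9), the conditional law of $(\zeta_{J+1},\dots,\zeta_{J+r})$ given $\mathcal F$ has expected divergence from $\pi_J^{\otimes r}$ equal to
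$$\sum_{k=0}^{r-1}(\delta_{J+k}-\delta_J)\le2r^2\delta/m.$$
By Pinsker's inequality, replacing this law by $\pi_J^{\otimes r}$ changes any probability by at most $m^{-1/6}\sqrt\delta$.

*Step 2: the instance.* Draw labels $e_1,\dots,e_r$ independently and uniformly from $\{1,2\}$. Take the $Lm$ components of $\zeta_1,\dots,\zeta_m$ in a fixed order, followed by the $r$ points $\zeta_{J+i}^{e_i}$. Add the second half of the noise and rescale. Given $O$ and the labels, this is a sample from our model with $m\le N_\ell\le2m$. Exact clustering determines every $e_i$. It thus suffices to bound the chance of guessing all the $e_i$ when $\mathcal F$ is also revealed.

*Step 3: the testing problems.* After the replacement in Step 1, and given $\mathcal F$, we face $r$ independent tests between two laws $\nu_1$ and $\nu_2$. Here $\nu_e$ is the $e$th marginal $\pi_J^e$ of $\pi_J$, convolved with $\mathcal N(0,(1-\varepsilon)I)$.

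Talagrand's inequality [19] states that $\mathcal W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Joint convexity of the divergence along a coupling, followed by the triangle inequality through $\gamma$, gives
$$\mathrm{KL}(\nu_1\|\nu_2)\le\frac{\mathcal W_2^2(\pi_J^1,\pi_J^2)}{2(1-\varepsilon)}\le8\,\mathrm{KL}(\pi_J\|\gamma).$$
By Markov's inequality, the right side is at most $\frac16\log m$ except with probability $48\delta/\log m$. The Bayes error of each test is at least $\frac14e^{-\mathrm{KL}(\nu_1\|\nu_2)}$ [21, Lemma 2.6], which is then at least $m^{-1/6}/4$.

Altogether, by Lemma A.6, the probability of exact clustering is at most
$$m^{-1/6}\sqrt\delta+\frac{48\delta}{\log m}+\exp\big(-rm^{-1/6}/4\big)\lesssim(\sigma_c/\sigma)^4+m^{-1/8}.$$
This is an average over $O$ and the labels, so the bound holds for some fixed choice of both. ∎
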